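# Near-minimal memory for sparse distributed optimization over directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially separable optimization, each agent is affected by few components of the decision vector. Existing sparsity-aware algorithms keep copies of each component on a strongly connected subnetwork, which on a directed graph can force every agent to store everything. We determine how much memory is actually needed. In any smooth time-invariant iteration, each vertex cut must store at least one scalar for every component that it splits. Conversely, on every directed network, any memory budget that meets this cut condition suffices after multiplication by $O(\tau\log^3(2P))$, where $P$ is the number of components and at most $\tau$ agents share each of them. The algorithm is a single-loop ADMM in which feedback makes one-way links act as two-way links. It converges with constant parameters for general convex costs, and at an accelerated linear rate for smooth strongly convex costs. On a directed ring of $N$ agents it stores 10 scalars per agent, where every copy-based design needs $N$.

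## I. Introduction

Many problems in estimation and network control minimize a sum of private costs, each involving a small part of a large vector. A distributed algorithm scales to such problems only if the agents can avoid storing and transmitting the whole vector.

The established remedy is to replicate each component on a subset of the agents [3], [4]. The Estimation Network Design (END) framework of Bianchi and Grammatico [1], [2] gives this idea a general form and extends it to directed graphs. Each component is assigned a strongly connected *design graph* containing the agents that need it, and the number of copies is minimized by solving a Steiner problem. Related work optimizes one tree per coefficient [5], or the running time under bandwidth limits [6]. Optimizing the copies leaves a basic question open: *how much memory does a sparse problem require, if the algorithm may store anything it likes?*

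Network coding suggests that little can be gained over copying. On undirected graphs, coding can beat routing [7], but the largest advantage is logarithmic [8]. On directed graphs with symmetric demands, as arise when two agents must agree on a variable, the advantage is at most polylogarithmic [9]. These results concern streams of independent messages, each of which must be delivered. An optimization algorithm only has to be correct at its equilibrium, and we show that this changes the answer.

*Contributions:* We study time-invariant iterations, possibly nonlinear, on an arbitrary directed network.

- (i) *Cuts determine the memory of every agent.* A simple cut condition is necessary, and it is sufficient up to a factor $O(\tau\log^3(2P))$ (Theorem 1). The characterization is thus tight up to polylogarithmic factors whenever each component is shared by boundedly many agents.
- (ii) *Design graphs need not be strongly connected.* It suffices that they are connected when directions are ignored, and that their links together extend to a circulation. On any such design, a single-loop ADMM solves general convex problems (Theorem 2). Directed ADMM schemes such as [10] use an inner consensus loop instead.
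- (iii) *Copies can waste a factor of order $N$*, the largest possible (Section IV). On undirected networks they are optimal up to the factor in (i) (Corollary 1).

For arbitrary $\tau$, we also characterize the memory up to a constant factor by a static algebraic condition (Theorem 3).

Several tools are borrowed. The relation between rank and vertex cuts is classical for structured systems [11], as is decentralized integral action [12]. Network codes without a causal schedule appear in work of Braverman and He; see the account in [13]. Our cascade of two filters is modeled on higher-order dynamic consensus [14]. The design procedure adapts the cut-matching game [15], with the entropy potential of [16]. The link between directed cuts and Eulerian subgraphs is familiar from [17].

### A. Background and notation

*1) Basic notation:* $\mathbb N$ includes $0$, and $\|\cdot\|$ is the Euclidean or spectral norm. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal. A matrix is Schur if its spectral radius is less than one. For a proper closed convex $\phi$, let $\operatorname{prox}_{\gamma\phi}(z)=\arg\min_v\{\phi(v)+\|v-z\|^2/(2\gamma)\}$. Both $\operatorname{prox}_{\gamma\phi}$ and $2\operatorname{prox}_{\gamma\phi}-\mathrm I$ are nonexpansive.

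*2) Graph theory:* A link goes from its *tail* to its *head*. A directed multigraph is *balanced* if in-degree equals out-degree at every vertex. Its links can then be partitioned into simple directed cycles.

## II. Memory in distributed optimization

The agents $\mathcal I=\{1,\dots,N\}$ communicate over a directed graph $\mathcal G^{\rm C}$. The set $\mathcal N_i$ consists of agent $i$ and its in-neighbors. The goal is to solve

$$\min_{y\in\mathbb R^P}\ \sum_{i\in\mathcal I} f_i\big((y_p)_{p\in\mathcal P_i}\big),\tag{1}$$

where $f_i$ is private to agent $i$, and $\mathcal P_i\subseteq\{1,\dots,P\}$ has $d_i$ elements. The components are scalar; vector blocks are split into coordinates. The agents in $\mathcal H_p=\{i: p\in\mathcal P_i\}$ are the *holders* of $p$, and $\tau=\max_p|\mathcal H_p|$. We take purely local variables to be minimized out, so that $|\mathcal H_p|\ge2$.

**Standing Assumption 1.** Each $f_i$ is proper, closed and convex. There exist $y^\star$ and $s_i^\star\in\partial f_i((y^\star_p)_{p\in\mathcal P_i})$ such that $\sum_{i\in\mathcal H_p}s^\star_{i,p}=0$ for all $p$. □

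For finite-valued costs, the second requirement just says that (1) has a solution.

### A. Stationary iterations

A *stationary iteration with memory* $m\in\mathbb N^N$ has the form

$$x_i^{k+1}=F_i\big((x_j^k)_{j\in\mathcal N_i};f_i\big),\qquad x_i^0=\iota_i(f_i),\qquad x_i^k\in\mathbb R^{m_i}.\tag{2}$$

A fixed subvector $\boldsymbol y_i^k\in\mathbb R^{d_i}$ of $x_i^k$ is the agent's estimate of its own components. The maps $F_i$ and $\iota_i$ may be tailored to the whole network and sparsity pattern. The number $m_i$ bounds both what agent $i$ stores and what it broadcasts in one iteration.

Our lower bound only uses the test costs $f_i=\frac12\|\cdot-h_i\|^2$, with $h_i\in\mathbb R^{d_i}$. For these costs, the stacked estimates $\boldsymbol y^k$ should approach $\Pi h$, where

$$(\Pi h)_{i,p}=\frac1{|\mathcal H_p|}\sum_{j\in\mathcal H_p}h_{j,p}.$$

Write (2) in this case as $x^{k+1}=F(x^k,h)$, $x^0=\iota(h)$.

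**Definition 1.** The iteration is *regular* if:

- (a) $\bar x=\iota(0)$ satisfies $F(\bar x,0)=\bar x$;
- (b) $F$ is differentiable at $(\bar x,0)$, and $\iota$ is differentiable at $0$;
- (c) there are $\epsilon_k\to0$ such that $\|\boldsymbol y^k-\Pi h\|\le\epsilon_k\|h\|$ for all $k$ and all $h$ near $0$. □

In words, the iteration recovers the solution when it is warm-started after a small change of the data. Every iteration that is linear on the test costs and solves them is regular. This includes END ADMM [1] and one-round gradient tracking with constant steps.

Some restriction such as stationarity is needed, since an algorithm with a clock can pass the components one at a time through a single register. For schedules of period $q$, our lower bound holds with $qm$ in place of $m$ (Appendix A).

### B. The cut condition

**Definition 2.** A *cut* is a partition $\mathcal I=\mathcal U\cup\mathcal Z\cup\mathcal D$, with possibly empty parts, such that no link goes from $\mathcal U$ to $\mathcal D$. It *splits* $p$ if $\mathcal H_p\not\subseteq\mathcal U$ and $\mathcal H_p\not\subseteq\mathcal D$. A vector $m\in\mathbb N^N$ satisfies the *cut condition* if, for every cut,

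$$\sum_{i\in\mathcal Z}m_i\ \ge\ \#\{p:\text{the cut splits }p\}.\tag{3}$$

□

Taking $\mathcal Z=\{i\}$ and $\mathcal D=\varnothing$ gives $m_i\ge d_i$. We can now state the main result. All proofs are in the appendix.

**Theorem 1.** For every directed network and every sparsity pattern:

- (i) The memory of any regular stationary iteration satisfies the cut condition.
- (ii) If $m$ satisfies the cut condition, there is a regular stationary iteration in which each agent $i$ stores $O(\tau\log^3(2P))\,m_i$ scalars. For all costs satisfying Standing Assumption 1, and from every initial state, its estimates converge to a solution of (1). □

Part (ii) follows from Proposition 1 and Theorem 2 below. The latter also gives the convergence rate.

## III. Distributed optimization algorithms

### A. Balanced designs

A *wire* is a copy of a link of $\mathcal G^{\rm C}$ between distinct agents. A link may carry several wires.

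**Definition 3.** A *balanced design* is a balanced multigraph of wires $\mathcal W$, together with disjoint subsets $\mathcal W_1,\dots,\mathcal W_P$. When directions are ignored, each $\mathcal W_p$ must be a tree whose vertices include $\mathcal H_p$. The remaining wires are *idle*. The *load* $\ell_i$ is the number of wires leaving agent $i$. □

In END, each component must close its own directed cycles. In a balanced design, a cycle may be assembled from wires of many components. This weaker requirement can be met from the cut condition alone.

**Proposition 1.** If $m$ satisfies the cut condition, there is a balanced design with $\ell_i=O(\tau\log^3(2P))\,m_i$ for all $i$. □

If $\mathcal G^{\rm C}$ is undirected, the trees $\mathcal W_p$ are valid END design graphs, and agent $i$ belongs to at most $2\ell_i$ of them. Theorem 1(i) then gives the following.

**Corollary 1.** On an undirected network, for every regular stationary iteration with memory $m$, there is an END design in which each agent $i$ keeps $O(\tau\log^3(2P))\,m_i$ copies. □

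### B. Reversing the wires

Fix a balanced design. A vector $u\in\mathbb R^{2|\mathcal W|}$ has an entry $u_e^{\rm t}$ at the tail and an entry $u_e^{\rm h}$ at the head of each wire $e$. Let $\mathrm S$ swap the two entries of every wire. Applying $\mathrm S$ directly would require two-way links, so we obtain it as the steady-state gain of a filter.

Partition $\mathcal W$ into simple directed cycles, and let $e^-$ be the wire preceding $e$ in its cycle. Set $\sigma_e=-1$ on one wire of each cycle of even length, and $\sigma_e=1$ on all other wires. Let $\varepsilon=1/(4N^2)$. The tail of $e$ updates three scalars:

$$\begin{aligned}
a_e^{k+1}&=\tfrac12\big(a_e^k-\sigma_e a_{e^-}^k\big)+b_e^k,\\
b_e^{k+1}&=b_e^k-\varepsilon\sigma_e\big(a_{e^-}^k-u_{e^-}^{{\rm h},k}\big),\\
c_e^{k+1}&=u_e^{{\rm t},k}.
\end{aligned}\tag{4}$$

This agent is the head of $e^-$, so it receives $a_{e^-}$ and owns $u^{\rm h}_{e^-}$. We stack (4) as $\xi^{k+1}=\mathrm A\xi^k+\mathrm Bu^k$. The output is $(\mathrm C\xi)^{\rm t}_e=a_e$, $(\mathrm C\xi)^{\rm h}_e=c_e$, and each of its entries is available at the corresponding end of $e$.

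**Lemma 1.** It holds that $\|\mathrm A^k\|\le(1+3k)(1-\varepsilon/2)^k$ for all $k$, and that $\mathrm C(\mathrm I-\mathrm A)^{-1}\mathrm B=\mathrm S$. □

For a constant input, $a_e$ therefore converges to $u_e^{\rm h}$. Every agent on a cycle learns a number held by its *successor*, in $O(N^2)$ iterations up to logarithmic factors. The information travels around the cycle during the transient, but occupies no register along the way at equilibrium.

### C. ADMM over directed networks

We next lift (1) to the ends of the wires. Let $v_i$ collect the entries of $v\in\mathbb R^{2|\mathcal W|}$ located at agent $i$. Impose two local constraints:

- for each $p$, all ends of $\mathcal W_p$ at $i$ have a common value, denoted by $\boldsymbol y_{i,p}$ when $i\in\mathcal H_p$;
- the tail entries of idle wires are zero.

Set $\phi_i(v_i)=f_i(\boldsymbol y_i)$ if these constraints hold, and $\phi_i(v_i)=\infty$ otherwise. Since each $\mathcal W_p$ is connected, (1) is equivalent to minimizing $\phi=\sum_i\phi_i$ subject to $\mathrm Sv=v$. Consider the iteration

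$$\begin{aligned}
v^k&=\operatorname{prox}_{\gamma\phi}(z^k),\qquad u^k=2v^k-z^k,\\
\xi^{k+1}&=\mathrm A\xi^k+\mathrm Bu^k,\\
\zeta^{k+1}&=\mathrm A\zeta^k+\xi^{k+1}-\xi^k,\\
z^{k+1}&=z^k-\tfrac\eta2\big(z^k-\mathrm C(\xi^k+\zeta^k)\big).
\end{aligned}\tag{5}$$

The proximal step is local, and the next estimates are read from $v^k$. Hence (5) has the form (2), with one round of communication per iteration. Agent $i$ stores $2\ell_i$ entries of $z$, $3\ell_i$ entries of each of $\xi$ and $\zeta$, and its $d_i$ estimates.

Replacing $\mathrm C(\xi^k+\zeta^k)$ by $\mathrm Su^k$ would give the relaxed ADMM of [18], used in [1] on undirected graphs. The second filter $\zeta$ turns the error of this replacement into a telescoping difference. This is what permits a constant step without smoothness or strong convexity.

**Theorem 2.** There is a universal $\eta_0>0$ with the following property. For any balanced design, any $\gamma>0$ and $\eta=\eta_0N^{-10}$, iteration (5) is regular and has memory $8\ell_i+d_i$. Moreover, from every initial state:

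- (i) The estimates converge to a solution of (1).
- (ii) Suppose that each $f_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^{d_i}$. With $\gamma=1/\sqrt{\mu L}$ and $\kappa=L/\mu$, the squared error is at most a constant, depending on the problem and the initial state, times
$$\Big(1-\frac{\eta}{200N^3\sqrt\kappa}\Big)^k.$$

□

The rate has the accelerated dependence on $\kappa$, and does not depend on $P$. We have not optimized the power of $N$.

### D. Widely shared components

Theorem 1 is loose when $\tau$ is large. In that regime we can still give an algebraic answer.

A *realization of size* $r\in\mathbb N^N$ consists of an invertible matrix $\mathrm M$ and agent-wise block diagonal matrices $\mathrm E_{\rm in},\mathrm E_{\rm out}$ such that

$$\mathrm E_{\rm out}\mathrm M^{-1}\mathrm E_{\rm in}=\Pi,$$

where the block $\mathrm M_{ij}\in\mathbb R^{r_i\times r_j}$ vanishes unless $j\in\mathcal N_i$.

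Call a regular iteration *stable* if $\sup_k\|x^k-\bar x\|$ is at most a constant times $\|h\|+\|x^0-\bar x\|$, for all $(x^0,h)$ near $(\bar x,0)$.

**Theorem 3.** For every network and every sparsity pattern:

- (i) A stable regular iteration with memory $m$ yields a realization with $r_i\le2m_i$.
- (ii) A realization of size $r$ yields a stable regular iteration with memory $4(r_i+d_i)$ that solves (1) for all costs satisfying Standing Assumption 1. □

Thus, if a stable regular iteration computes averages with memory $m$, then memory $12m$ suffices for all these convex problems.

## IV. Illustrative application

*1) Sensors on a directed ring:* Consider the regression or LASSO problem of [1, Sec. IV], with $N$ sensors and $P=N$ sources. Sensor $i$ transmits only to sensor $i+1$, and source $p$ is observed by sensors $p,\dots,p+\tau-1$. Indices are modulo $N$.

In END, information on $y_p$ must travel from sensor $p+1$ to sensor $p$ within the design graph of $p$. The only such path visits all sensors. Hence every design keeps $N$ copies at each agent, and sparsity brings no saving.

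For a balanced design, let $\mathcal W_p$ be the path from $p$ to $p+\tau-1$. Every link then carries $\tau-1$ wires, so Theorem 2 gives $9\tau-8$ scalars per agent, independently of $N$. This is within a factor 9 of the lower bound $d_i=\tau$.

For $\tau=2$, the comparison is 10 against $N$. No instance has a ratio of larger order, since full replication uses $NP$ copies and any iteration stores at least $2P$ scalars.

*2) A directed torus:* On a $\sqrt N\times\sqrt N$ torus, let each agent transmit north and east, and let the two ends of each link share one component. Every directed cycle has at least $\sqrt N$ agents, so END needs at least $2\sqrt N$ copies per agent on average. One wire per link is a balanced design, and (5) stores 20 scalars per agent.

## V. Conclusion

When each component is shared by few agents, the memory needed by stationary distributed optimization is determined by cuts, up to polylogarithmic factors, on every directed network. Copying components along strongly connected subgraphs is near-optimal on undirected networks, but can lose a factor of order $N$ on directed ones.

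The savings concern memory and traffic per iteration. We do not claim a saving in total traffic, since our bound on the number of iterations is a large polynomial in $N$. The design also assumes a fixed, known graph. It remains open to find the best convergence time at minimal memory, and the exact dependence of Theorem 1 on $\tau$ and $P$.

## Appendix

### A. Proof of Theorem 1(i)

Let $\mathrm J$ and $\mathrm G$ be the Jacobians of $F$ with respect to $x$ and $h$ at $(\bar x,0)$. By the chain rule, $\mathrm X_k=\partial x^k/\partial h|_{h=0}$ exists and satisfies

$$\mathrm X_{k+1}=\mathrm J\mathrm X_k+\mathrm G.\tag{6}$$

The matrices $\mathrm X_0$ and $\mathrm G$ are block diagonal, and $\mathrm J_{ij}=0$ unless $j\in\mathcal N_i$. Let $\mathrm Y_k$ consist of the rows of $\mathrm X_k$ that correspond to the estimates. Definition 1(c) gives $\|\mathrm Y_k-\Pi\|\le\epsilon_k$.

Fix a cut, and put $n=\sum_{i\in\mathcal Z}m_i$. Keep only the columns belonging to $\mathcal U\cup\mathcal Z$, and let $\mathrm X(t)=\sum_k\mathrm X_kt^k$, which converges for small $|t|$. In these columns, the rows of $\mathrm X_0$ and $\mathrm G$ belonging to $\mathcal D$ vanish. Since also $\mathrm J_{\mathcal D\mathcal U}=0$, equation (6) gives

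$$\mathrm X_{\mathcal D}(t)=t(\mathrm I-t\mathrm J_{\mathcal D\mathcal D})^{-1}\mathrm J_{\mathcal D\mathcal Z}\,\mathrm X_{\mathcal Z}(t).$$

Hence the rows of $\mathrm X(t)$ belonging to $\mathcal Z\cup\mathcal D$ have rank at most $n$.

Let $\mathrm Y(t)$ be the submatrix of $\sum_k\mathrm Y_kt^k$ with rows in $\mathcal Z\cup\mathcal D$ and columns in $\mathcal U\cup\mathcal Z$. It is analytic for $|t|<1$, because $\mathrm Y_k$ is bounded. Its minors of order $n+1$ vanish near $0$, hence on the whole disc.

By Abel's theorem, $(1-t)\mathrm Y(t)$ tends to the corresponding submatrix of $\Pi$ as $t\uparrow1$. This submatrix therefore has rank at most $n$. After grouping rows and columns by component, it has one rank-one block for each split component and is zero elsewhere. This proves (3).

For a schedule of period $q$ whose maps all satisfy Definition 1(a)–(b), apply the same argument to $\sum_k\mathrm X_{qk}t^k$. Its rows in $\mathcal D$ are combinations of the $qn$ rows in $\mathcal Z$ of the series $\sum_k\mathrm X_{qk+j}t^k$, $0\le j<q$. ∎

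### B. Proof of Proposition 1

Order the holders of each component. For $j\in\{2,\dots,\tau\}$, form a *pair* from the first and the $j$-th holder of every component that has at least $j$ holders. We treat each $j$ separately, so that different pairs belong to different components. We regard $n$ pairs as $2n$ distinct *points*, each located at an agent.

*Step 1: Bundles.* Select any $k$ pairs. In each, call one point a sender and the other a receiver. We claim that there are $k$ directed paths matching the senders bijectively to the receivers, with at most $m_i$ paths visiting each agent $i$. The matching need not respect the pairs, and paths of length zero are allowed.

Join a source to the agent of each sender, and the agent of each receiver to a sink, by arcs of capacity one. Give agent $i$ capacity $m_i$, and give the links infinite capacity. A finite source-sink separator consists of $k'$ unit arcs and a set of agents $\mathcal Z$.

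Let $\mathcal U$ be the agents reachable from the source after deleting the separator, and let $\mathcal D=\mathcal I\setminus(\mathcal U\cup\mathcal Z)$. This is a cut. At least $k-k'$ pairs lose neither of their arcs. Each such pair has its sender outside $\mathcal D$ and its receiver outside $\mathcal U$, so its component is split. By (3), the separator has capacity at least $k$. The integral max-flow min-cut theorem proves the claim.

Apply the claim again with the roles exchanged, and create one wire for each use of a link by the $2k$ paths. We call the result a *bundle*. It is balanced, because each selected point starts one path and ends one path. Its load at agent $i$ is at most $2m_i$. Its first $k$ paths define a matching on the points.

*Step 2: Few bundles make the pairs hard to separate.*

**Lemma 2.** For any $n$ pairs, there are at most $32\ln(2n)$ bundles whose matchings form a multigraph $\Gamma$ on the points with this property: no set of at most $n/8$ edges of $\Gamma$ disconnects $n/2$ or more pairs. □

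*Proof.* Start with no edges. Give each point $a$ a probability distribution $\pi_a$ on the points, initially concentrated at $a$. Whenever an edge $\{a,b\}$ is added, replace both $\pi_a$ and $\pi_b$ by their average $\bar\pi$.

The sum $\Phi$ of the entropies of these distributions lies in $[0,2n\ln(2n)]$. By Pinsker's inequality, one averaging increases it by

$$\mathrm{KL}(\pi_a\|\bar\pi)+\mathrm{KL}(\pi_b\|\bar\pi)\ \ge\ \mathrm{TV}(\pi_a,\pi_b)^2,$$

where TV is the total variation distance. For a set of points $\mathcal A$, define

$$\Lambda(\mathcal A)=\sum_{a\in\mathcal A}\pi_a(\mathcal A^c)+\sum_{b\notin\mathcal A}\pi_b(\mathcal A).$$

This quantity starts at zero. An edge crossing $\mathcal A$ increases it by at most one, and any other edge leaves it unchanged. So $\Lambda(\mathcal A)$ is at most the number of crossing edges.

Suppose that deleting at most $n/8$ edges disconnects at least $n/2$ pairs. Put each resulting connected component in $\mathcal A$ independently with probability $1/2$. For some outcome, $k\ge n/4$ pairs have exactly one point in $\mathcal A$. Moreover, $\Lambda(\mathcal A)\le n/8\le k/2$.

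Add a bundle for these $k$ pairs, with the senders in $\mathcal A$. Each new edge $\{a,b\}$ has $a\in\mathcal A$ and $b\notin\mathcal A$, so

$$\mathrm{TV}(\pi_a,\pi_b)\ge1-\pi_a(\mathcal A^c)-\pi_b(\mathcal A).$$

These $k$ distances sum to at least $k/2$. By Cauchy–Schwarz, $\Phi$ increases by at least $k/4\ge n/16$. This can happen at most $32\ln(2n)$ times. ∎

*Step 3: Joining a quarter of the pairs.* We use the following theorem [19]. In an undirected graph with unit capacities and at most $n$ terminal pairs, the smallest edge set disconnecting all the pairs has size at most $O(\log(2n))$ times the maximum total multicommodity flow between them.

We accumulate flow on $\Gamma$, calling a pair *finished* once it has received at least one unit. While at least $3n/4$ pairs are unfinished, move one terminal of each unfinished pair to the end of a new pendant edge.

An edge set disconnecting all these pairs has more than $n/8$ edges. Otherwise, its edges in $\Gamma$ would disconnect at least $3n/4-n/8$ pairs, contrary to Lemma 2. Hence we can add a flow of total value $\Omega(n/\log(2n))$, with at most one unit per edge and per pair.

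No pair accumulates more than two units. So after $O(\log(2n))$ repetitions, more than $n/4$ pairs are finished.

For each finished pair, independently choose one of its flow paths, with probability proportional to its flow. Each of the $O(n\log(2n))$ edges of $\Gamma$ has expected use $O(\log(2n))$. By the Chernoff and union bounds, there is a choice in which every edge is used $O(\log(2n))$ times.

Take that many copies of every bundle, and replace each use of an edge of $\Gamma$ by the corresponding path of wires in its own copy. Ignoring directions, the finished pairs are now joined by wire-disjoint walks. The wires are balanced and have load $O(\log^2(2n))\,m_i$.

*Step 4: Conclusion.* Repeat Steps 2 and 3 on the remaining pairs, which takes $O(\log(2P))$ phases, and do so for every $j$. The total load is $O(\tau\log^3(2P))\,m_i$. The walks of component $p$ form a connected multigraph containing $\mathcal H_p$. Let $\mathcal W_p$ be a spanning tree of it, and declare all other wires idle. ∎

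### C. Proof of Lemma 1

Define $(\Sigma a)_e=\sigma_ea_{e^-}$. The matrix $\Sigma$ is orthogonal, and satisfies $(-\Sigma)^n=-\mathrm I$ on a cycle of length $n\le N$. For an eigenvalue $\lambda$ on that cycle, let $\omega=(1+\lambda)/2$. Then

$$|\omega|\ge\sin\frac{\pi}{2n}\ge\frac1N,\qquad \operatorname{Re}\omega=|\omega|^2=\frac{\omega^2}{\lambda}.$$

Apart from a zero block for the variables $c_e$, the matrix $\mathrm A$ is unitarily similar to a direct sum of blocks

$$\begin{bmatrix}1-\omega&1\\-\varepsilon\lambda&1\end{bmatrix}.$$

The eigenvalues of such a block are $1-\nu\omega$, where

$$\nu(1-\nu)=\frac{\varepsilon\lambda}{\omega^2}=\frac{\varepsilon}{|\omega|^2}\le\frac14.$$

Both roots $\nu$ are therefore real and lie in $(0,1)$, with $\nu|\omega|^2\ge\varepsilon$. It follows that

$$|1-\nu\omega|^2=1-\nu(2-\nu)|\omega|^2\le1-\varepsilon.$$

Each block has norm at most 2. Its Schur triangular form gives $\|\mathrm A^k\|\le\rho^k+2k\rho^{k-1}$, with $\rho=1-\varepsilon/2$. This implies the stated bound.

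Finally, at the unique equilibrium for a constant input, the last two lines of (4) give $a_e=u_e^{\rm h}$ and $c_e=u_e^{\rm t}$. Thus $\mathrm C\xi=\mathrm Su$. ∎

### D. Proof of Theorem 2

*Step 1: The residual.* For any $z$, let $v=\operatorname{prox}_{\gamma\phi}(z)$, $g=z-v\in\gamma\partial\phi(v)$ and $u=v-g$. Define

$$T(z)=\tfrac12(z-\mathrm Su)=\tfrac12(\mathrm I-\mathrm S)v+\tfrac12(\mathrm I+\mathrm S)g.$$

Let $\gamma s_{i,p}$ be the sum of the entries of $g$ on the ends of $\mathcal W_p$ at agent $i$. For $v$ satisfying the local constraints, the inclusion $g\in\gamma\partial\phi(v)$ means that:

- $(s_{i,p})_{p\in\mathcal P_i}\in\partial f_i(\boldsymbol y_i)$ for every $i$;
- $s_{i,p}=0$ whenever $i\notin\mathcal H_p$;
- $g$ vanishes at the heads of idle wires.

The matrices $\frac12(\mathrm I\pm\mathrm S)$ are complementary orthogonal projectors. Hence $T(z)=0$ if and only if $\mathrm Sv=v$ and $\mathrm Sg=-g$. In that case $v$ is constant on each tree and $\sum_is_{i,p}=0$, so the estimates solve (1).

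A zero $z^\star=v^\star+g^\star$ exists. Take $v^\star=y^\star_p$ on $\mathcal W_p$, and let $g^\star$ be the antisymmetric flow on this tree with divergences $\gamma s^\star_{i,p}$, which sum to zero. Set both vectors to zero on idle wires.

For any zero $z^\star$, denote differences from the starred quantities by hats. Expanding with the two projectors gives

$$\psi(z):=\langle T(z),z-z^\star\rangle=\|T(z)\|^2+\langle\hat v,\hat g\rangle\ge\|T(z)\|^2,\tag{7}$$

where the inequality follows from monotonicity of $\partial\phi$.

*Step 2: The filter error.* Let $\mathrm R=(\mathrm I-\mathrm A)^{-1}$. The filter equations in (5) can be written as

$$\xi^k=\mathrm R\mathrm Bu^k-\mathrm R(\xi^{k+1}-\xi^k),\qquad \zeta^k=\mathrm R(\xi^{k+1}-\xi^k)-\mathrm R(\zeta^{k+1}-\zeta^k).$$

Adding them and using Lemma 1, we get

$$\mathrm C(\xi^k+\zeta^k)=\mathrm Su^k-\mathrm C\mathrm R(\zeta^{k+1}-\zeta^k).$$

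Therefore $\tilde z^k=z^k+\frac\eta2\mathrm C\mathrm R\zeta^k$ satisfies exactly

$$\tilde z^{k+1}=\tilde z^k-\eta T(z^k).\tag{8}$$

The error $w^k=(\xi^{k+1}-\xi^k,\zeta^k)$ evolves as

$$w^{k+1}=\bar{\mathrm A}w^k+\begin{bmatrix}\mathrm B\\0\end{bmatrix}(u^{k+1}-u^k),\qquad \bar{\mathrm A}=\begin{bmatrix}\mathrm A&0\\\mathrm I&\mathrm A\end{bmatrix}.$$

Choose $\theta>0$ such that $1-2\theta$ exceeds the spectral radius of $\mathrm A$. The norm $|w|=\sup_{j\ge0}(1-2\theta)^{-j}\|\bar{\mathrm A}^jw\|$ satisfies $|\bar{\mathrm A}w|\le(1-2\theta)|w|$ and $\|w\|\le|w|$.

Put $t_k=\|T(z^k)\|$. Both $\zeta^k$ and $\zeta^{k+1}-\zeta^k$ are linear in $w^k$, and the map $z\mapsto u$ is nonexpansive. So there is $K\ge1$, depending only on the filter and $\theta$, such that

$$\begin{aligned}
\|\tilde z^k-z^k\|&\le K\eta|w^k|,\\
\|z^{k+1}-z^k\|&\le\eta t_k+K\eta|w^k|,\\
|w^{k+1}|&\le(1-2\theta)|w^k|+K\|z^{k+1}-z^k\|.
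\end{aligned}\tag{9}$$

For the filter (4), take $\theta=\varepsilon/8$. Lemma 1 gives $\|\mathrm R\|=O(N^4)$ and $\|\bar{\mathrm A}^j\|=O((j+1)^2)(1-\varepsilon/2)^j$, hence $|w|=O(N^4)\|w\|$. The norms of $\mathrm A,\mathrm B,\mathrm C$ are at most 2, so we may take $K=O(N^4)$. For a small universal $\eta_0$, we then have

$$\eta\le\theta/(6K^2).\tag{10}$$

*Step 3: Convergence.* By (9) and (10), $|w^{k+1}|\le(1-\theta)|w^k|+K\eta t_k$. Convexity of the square yields

$$|w^{k+1}|^2\le(1-\theta)|w^k|^2+K^2\eta^2t_k^2/\theta.$$

By (8), (9) and $2Kt_k|w^k|\le t_k^2+K^2|w^k|^2$,

$$\|\tilde z^{k+1}-z^\star\|^2\le\|\tilde z^k-z^\star\|^2-2\eta\psi(z^k)+2\eta^2t_k^2+K^2\eta^2|w^k|^2.$$

Let $V_k=\|\tilde z^k-z^\star\|^2+|w^k|^2$. Condition (10) implies $\eta(2+K^2/\theta)\le1/2$ and $K^2\eta^2\le\theta/2$. Adding the last two inequalities and using (7), we obtain

$$V_{k+1}\le V_k-\eta\psi(z^k)-\tfrac\theta2|w^k|^2.\tag{11}$$

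Thus $z^k$ is bounded, $T(z^k)\to0$ and $w^k\to0$. By continuity, any cluster point of $z^k$ is a zero of $T$. With this point as $z^\star$, the nonincreasing sequence $V_k$ tends to zero. So $z^k\to z^\star$, which proves (i). Since $\mathrm A$ is Schur, the filter states converge too.

On the test costs, (5) is linear in the state and in $h$. Started from zero, its estimates are linear maps of $h$ that converge pointwise to $\Pi$, hence in norm. So (5) is regular.

*Step 4: The linear rate.* Under the assumptions of (ii), averaging the strong monotonicity and cocoercivity inequalities for $\nabla f_i$ gives

$$\langle\hat v,\hat g\rangle=\gamma\langle\hat{\boldsymbol y},\hat s\rangle\ge\frac{1}{2\sqrt\kappa}\big(\|\hat{\boldsymbol y}\|^2+\|\gamma\hat s\|^2\big).$$

Group the entries of $(T(z),\hat{\boldsymbol y},\gamma\hat s)$ by component, with one more group for each idle wire. By (7), the squared norms of the groups sum to at most $2\sqrt\kappa\,\psi(z)$.

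Consider a group of norm $\beta$. On each of its wires, the difference and the sum of the two entries of $T(z)$ give

$$|\hat v^{\rm t}_e-\hat v^{\rm h}_e|\le2\beta,\qquad|\hat g^{\rm t}_e+\hat g^{\rm h}_e|\le2\beta.$$

On a tree, walking from a holder bounds every entry of $\hat v$ by $2N\beta$. To bound the entry of $\hat g$ at one end of $e$, delete $e$ and sum $\gamma\hat s_{i,p}$ over the subtree containing that end. This sum equals the entry in question plus the terms $\hat g^{\rm t}+\hat g^{\rm h}$ of the wires in the subtree. So the entry is at most $3N\beta$ in absolute value. The same bounds hold on an idle wire, where $\hat v_e^{\rm t}=\hat g_e^{\rm h}=0$.

Each group has at most $2N$ ends, so it contributes at most $50N^3\beta^2$ to $\|z-z^\star\|^2$. Summing over the groups,

$$\|z-z^\star\|^2\le100N^3\sqrt\kappa\,\psi(z).$$

By (9) and (10), $V_k\le2\|z^k-z^\star\|^2+2|w^k|^2$ and $\eta\le\theta/2$. Hence (11) gives

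$$V_{k+1}\le\Big(1-\frac{\eta}{200N^3\sqrt\kappa}\Big)V_k.$$

Since $\|v^k-v^\star\|^2\le\|z^k-z^\star\|^2\le2V_k$, part (ii) follows. ∎

### E. Proof of Theorem 3

*(i)* In the notation of (6), stability implies that $\mathrm J^k$ and $\mathrm X_k$ are bounded. So $\mathrm L=\mathrm I-\mathrm J$ satisfies $\ker\mathrm L\cap\operatorname{range}\mathrm L=\{0\}$.

The principal minors of $\mathrm L$ of order $\operatorname{rank}\mathrm L$ then sum to the product of its nonzero eigenvalues. Choose a nonzero one, with index set $\mathcal S$. The rows indexed by $\mathcal S$ are a basis of the row space of $\mathrm L$, and the columns indexed by $\mathcal S$ are a basis of its range.

Let $\mathrm X$ be a cluster point of the Cesàro means of $\mathrm X_k$. Then $\mathrm L\mathrm X=\mathrm G$, and the rows of $\mathrm X$ for the estimates equal $\Pi$. Since $\mathrm X_{k+1}-\mathrm X_k=\mathrm L(\mathrm X-\mathrm X_k)$, the columns of $\mathrm X-\mathrm X_0$ lie in the range of $\mathrm L$. Consequently, the square system

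$$x-\mathrm L_{\cdot\mathcal S}\,x'=\mathrm X_0h,\qquad \mathrm L_{\mathcal S\cdot}\,x=\mathrm G_{\mathcal S\cdot}\,h$$

has a solution with $x=\mathrm Xh$. It is nonsingular: for $h=0$ it forces $x\in\ker\mathrm L\cap\operatorname{range}\mathrm L$, so $x=0$ and then $x'=0$. Assigning each equation and each unknown to the agent that owns its index gives the realization.

*(ii)* Let $\mathrm H=\mathrm I-(\mathrm I+\alpha\mathrm M)^{-1}$. Its leading principal minors are rational in $\alpha$ and tend to 1 as $\alpha\to\infty$. We can thus fix $\alpha>0$ with $\alpha\|\mathrm M\|<1$ such that none of them vanishes.

The Fisher–Fuller theorem [20] states that, for a real matrix $\mathrm H$ with nonzero leading principal minors, there is a real diagonal $\mathrm D$ such that $\mathrm D\mathrm H$ has only positive real eigenvalues. Consider the distributed filter

$$a^{k+1}=b^k-\alpha(\mathrm Ma^k-\mathrm E_{\rm in}u^k),\qquad b^{k+1}=b^k+\delta\mathrm D(a^k-b^k),\qquad c^{k+1}=u^k.$$

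At $\delta=0$, its eigenvalues lie inside the unit disc, except for a semisimple eigenvalue 1. By first-order perturbation, the latter splits into $1-\delta\lambda+o(\delta)$, where $\lambda$ ranges over the eigenvalues of $\mathrm D\mathrm H$. So the filter is Schur for small $\delta>0$. At equilibrium $\mathrm Ma=\mathrm E_{\rm in}u$, and hence the output $2\mathrm E_{\rm out}a-c$ has steady-state gain $2\Pi-\mathrm I$.

Run (5) with this filter, with $\mathrm S=2\Pi-\mathrm I$ and $\phi(\boldsymbol y)=\sum_if_i(\boldsymbol y_i)$. The point $z^\star=\boldsymbol y^\star+\gamma s^\star$ is a zero of $T$, and every zero yields a solution of (1).

The derivations of (7)–(9) and (11) use only that $\mathrm S$ is symmetric and orthogonal, and is the gain of a Schur filter. So, for $\eta$ satisfying (10), the state converges from every initial value. On the test costs the iteration is linear, hence regular and stable. Agent $i$ stores $2(2r_i+d_i)$ filter variables and $2d_i$ further scalars. ∎
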